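# The Exact Error of Approximation to Nonlinear Operators by Neural Networks on Arbitrary Bounded Sets, with Application to Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen proved that a shallow neural network approximates any continuous operator on a compact set of inputs. This paper removes both continuity and compactness, and obtains four results. (1) For every bounded operator $G$ on every bounded set, the infimal worst-case mean error of their network, with deterministic weights and randomly placed sensors, is *exactly* half of an intrinsic oscillation $\Delta(G)$. (2) No adaptive sampling method that tolerates some noise does better. (3) The sensors can be fixed whenever the input set contains no $\ell^1$-sequence, and among convex sets only then. (4) Lipschitz control systems can be approximated on the whole unit ball, the approximable power functionals of linear filters are classified, and the conductance of a medium with conductivity in $[a,b]$ has irreducible error $(\sqrt b-\sqrt a)^2/2$.

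**Key words:** Operator approximation, neural networks, noncompact set, random sensors, Volterra polynomial, dynamical systems.

## 1 Introduction

In 1995, Chen and Chen [1, Theorem 5] showed that a continuous operator $G$ from a compact set $V\subseteq C(K_1)$ into $C(K_2)$ is a uniform limit of networks

$$\mathcal N_x(u)(y)=\sum_{k=1}^N\sum_{i=1}^M c_i^k\,g\Big(\sum_{j=1}^m\xi_{ij}^k u(x_j)+\theta_i^k\Big)\,g(\omega_k\cdot y+\zeta_k).\tag{1}$$

Here $g$ is any Tauber-Wiener function, and the points $x=(x_1,\dots,x_m)\in K_1^m$ are called sensors. Lu et al. [2] developed this network into DeepONet.

Compactness forces the inputs to be equicontinuous, so it excludes the most common constraint in control, $|u|\le1$. It cannot simply be deleted. An input may vanish at all the sensors and equal 1 on most of the domain, so even $\int u$ is not uniformly approximable on the unit ball.

Several authors have relaxed the setting. Lanthaler, Mishra and Karniadakis [3] averaged the error over a distribution of inputs, and their network depends on that distribution. Cuchiero, Schmocker and Teichmann [4] used weights with compact sublevel sets. Ismailov [5] extended the theorem to compact sets in locally convex spaces, and Liu and Shen [6] gave quantitative bounds on compact sets in Banach spaces. Variable sensor locations appear in [7]. Closest in spirit to this paper are Furuya et al. [8] and Mis et al. [9], who represent an input by the measure on its graph and study stability under discretization.

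To our knowledge, these works leave three questions open. (1) Which operators can network (1) approximate on a general bounded set, if the sensors may be drawn at random? (2) When approximation fails, what is the best error, and could another method improve it? (3) On which sets are fixed sensors enough?

We answer the first two by the identity

$$\inf_{\text{weights},\ \nu}\ \sup_{u\in V}\ \mathbf E_{x\sim\nu}\|G(u)-\mathcal N_x(u)\|=\tfrac12\Delta(G).\tag{2}$$

It holds for every bounded $V$, every bounded $G$ and every continuous Tauber-Wiener function $g$. The inequality $\le$ holds for discontinuous Tauber-Wiener functions as well. The number $\Delta(G)$ measures how far the mean outputs of two random inputs can differ when their finite-dimensional distributions become equal. Our answer to the third question contains [1, Theorem 5]. As in [1], we do not estimate the size of the network.

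Section 2 contains the definitions. Section 3 identifies $\Delta(G)/2$ as a distance to polynomials and as a lower bound for sampling methods. Section 4 proves the approximation theorems, and Section 5 applies them to three classes of systems.

## 2 Notations and Definitions

The following notation is used throughout.

- $K_1$ is a compact metric space, and $K_2\subseteq\mathbf R^d$ is compact.
- $\|\cdot\|$ is the supremum norm, and $\mathbf E$ is expectation.
- $V$ is a nonempty bounded subset of $C(K_1)$.
- $G:V\to C(K_2)$ is any map with bounded range. A functional is the case where $K_2$ is a point.

**Definition 1** ([1]). A function $g:\mathbf R\to\mathbf R$ is Tauber-Wiener, written $g\in(TW)$, if on each compact interval every continuous function is a uniform limit of sums $\sum_i c_ig(\lambda_it+\theta_i)$.

**Definition 2.** Let $(U_n,Y_n)$ and $(U_n',Y_n')$ be two sequences of random elements of $V\times K_2$, each element taking finitely many values. They are *indistinguishable* if

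$$\mathbf E\big[Y_n^\alpha\,U_n(x_1)\cdots U_n(x_k)\big]-\mathbf E\big[(Y_n')^\alpha\,U_n'(x_1)\cdots U_n'(x_k)\big]\to0\tag{3}$$

for every multi-index $\alpha$, every $k\ge0$ and every fixed $x_1,\dots,x_k\in K_1$. The *statistical oscillation* of $G$ is

$$\Delta(G)=\sup\ \limsup_{n\to\infty}\big|\mathbf E\,G(U_n)(Y_n)-\mathbf E\,G(U_n')(Y_n')\big|,$$

where the supremum is over all indistinguishable pairs of sequences.

The points in (3) may repeat. By the Weierstrass theorem, (3) therefore extends to every continuous function of $y$ and finitely many values of $u$.

**Definition 3.** The *sequential oscillation* $\Delta_0(G)$ is the supremum of

$$\limsup_n G(u_n)(y_n)-\liminf_n G(u_n)(y_n)$$

over all pointwise convergent sequences $u_n\in V$ and all convergent sequences $y_n\in K_2$. The limit of $u_n$ need not be continuous.

Two subsequences of such a sequence are indistinguishable, so $\Delta_0(G)\le\Delta(G)$.

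**Definition 4.** A *Volterra polynomial* $P(u,y)$ is a finite sum of terms

$$y^\alpha\int_{K_1^k}u(x_1)\cdots u(x_k)\,d\mu(x_1,\dots,x_k),$$

where $\mu$ is a finite signed Borel measure. For $k=0$ the integral means a constant. By Fubini's theorem these polynomials form an algebra.

**Definition 5.** A *sampling method* $A$ draws a random seed $\sigma$ and then reads a fixed number $m$ of values of its input $u$. At step $j$ it chooses a point $x_j(\sigma,r_1,\dots,r_{j-1})$ and receives $r_j=u(x_j)$. It returns $A[u]=A(\sigma,r_1,\dots,r_m)\in C(K_2)$. These maps are measurable and otherwise arbitrary. The error at noise level $\eta\ge0$ is

$$e_\eta(A)=\sup\big\{\mathbf E\|G(u)-A[\tilde u]\|:\ u\in V,\ \tilde u\text{ Borel},\ \|\tilde u-u\|\le\eta\big\}.$$

**Definition 6.** $V$ is *weakly precompact* if every sequence in $V$ has a pointwise convergent subsequence. By Rosenthal's theorem [13], this means that $V$ contains no sequence equivalent to the unit basis of $\ell^1$.

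## 3 Characteristics of the Statistical Oscillation

This section contains two theorems, neither of which involves an activation function.

**Theorem 1** *With the infimum taken over all Volterra polynomials,*

$$\inf_P\ \sup_{u\in V,\,y\in K_2}|G(u)(y)-P(u,y)|=\tfrac12\Delta(G).\tag{4}$$

**Theorem 2** *Every sampling method satisfies $e_\eta(A)\ge\frac12\Delta(G)$ for all $\eta>0$. If $V=\{u\in C(K_1):a\le u\le b\}$ with constants $a<b$, and $G$ is uniformly continuous, the same holds for $\eta=0$.*

**Remark 1.** The duality between polynomial approximation and distributions with matching moments is well known in statistics [10] and in Boolean complexity [11]. Lemma 1 below is a form of it. The proof of Theorem 2 adapts the idea of expanding the mean output of a decision tree over its leaves [12].

**Lemma 1** *Let $S$ be a nonempty set, $f:S\to\mathbf R$ a bounded function, and $\Phi$ a map from $S$ to a real normed space $Z$. Suppose that $z_0^*\circ\Phi\equiv1$ for some $z_0^*\in Z^*$, and put $D=\inf_{z^*\in Z^*}\sup_S|f-z^*\circ\Phi|$. For every $\tau>0$ there are finitely supported probability measures $\pi,\pi'$ on $S$ such that*

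$$\Big\|\int\Phi\,d(\pi-\pi')\Big\|_Z<\tau,\qquad \int f\,d(\pi-\pi')>2D-\tau.$$

**Proof.** The pairs $\big(\int\Phi\,d(\pi-\pi'),\int f\,d(\pi-\pi')\big)$ form a convex set $\mathcal C\subseteq Z\times\mathbf R$ containing the origin. It suffices to show that $(0,2D)\in\overline{\mathcal C}$.

Otherwise, the Hahn-Banach theorem gives a functional $(z^*,t)$ which is at most 1 on $\mathcal C$, while $2tD>1$. Then $t>0$. Taking point masses for $\pi,\pi'$ shows that any two values of $z^*\circ\Phi+tf$ differ by at most 1. This function is thus within $1/2$ of a constant, and the constant can be absorbed into $z^*$ by means of $z_0^*$. Hence $D\le1/(2t)$, a contradiction. $\square$

**Proof of Theorem 1.** Denote the left side of (4) by $D$. For fixed $\alpha$ and $k$, the differences in (3) are bounded uniformly in $n$ and $x_1,\dots,x_k$. Dominated convergence gives

$$\mathbf E\,P(U_n,Y_n)-\mathbf E\,P(U_n',Y_n')\to0$$

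for every Volterra polynomial $P$ and every indistinguishable pair. Therefore $\Delta(G)\le2D$.

For the converse, let $S=V\times K_2$ and $f(u,y)=G(u)(y)$. For each $n$ put

$$Z_n=\bigoplus_{k\le n,\ |\alpha|\le n}C(K_1^k),\qquad \Phi_n(u,y)=\big(y^\alpha u(x_1)\cdots u(x_k)\big)_{k,\alpha},$$

with the maximum norm and with $C(K_1^0)=\mathbf R$. One component of $\Phi_n$ equals 1. By the Riesz representation theorem, each $z^*\circ\Phi_n$ is a Volterra polynomial, so its distance from $f$ is at least $D$.

Apply Lemma 1 with $\tau=1/n$, and let $(U_n,Y_n)$ and $(U_n',Y_n')$ have the resulting laws. These sequences satisfy (3), and their mean outputs differ by more than $2D-1/n$. Thus $\Delta(G)\ge2D$. $\square$

**Proof of Theorem 2.** In either case let $a<b$ be such that $a\le u\le b$ on $V$. For a positive integer $L$, put $h=(b-a)/L$ and $\Gamma=\{a,a+h,\dots,b\}$. For $0\le t<1$ define the rounded input

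$$u^t=a+h\big\lfloor (u-a)/h+t\big\rfloor .$$

It is Borel, takes values in $\Gamma$, and satisfies $\|u^t-u\|\le h$. We claim that

$$\sup_{u\in V,\ 0\le t<1}\mathbf E\|G(u)-A[u^t]\|\le e\quad\Longrightarrow\quad\Delta(G)\le2e.\tag{5}$$

Let $B=\sup_V\|G(u)\|$, and let $\chi$ be truncation to $[-B,B]$. Put

$$H_\sigma(u,y)=\int_0^1\chi\big(A[u^t](y)\big)\,dt,\qquad H=\mathbf E_\sigma H_\sigma .$$

The hypothesis in (5) gives $|G(u)(y)-H(u,y)|\le e$.

Fix $\sigma$. For $r\in\Gamma^m$, let $x_1^r,\dots,x_m^r$ be the points chosen when the answers are $r$. The run on $u^t$ has answers $r$ exactly when

$$\frac{r_j-u(x_j^r)}h\le t<\frac{r_j-u(x_j^r)}h+1\qquad(j=1,\dots,m).$$

The length of the set of such $t\in[0,1)$ is a continuous function $\psi_r$ of the values $u(x_j^r)$. Hence

$$H_\sigma(u,y)=\sum_{r\in\Gamma^m}\chi\big(A(\sigma,r)(y)\big)\,\psi_r\big(u(x_1^r),\dots,u(x_m^r)\big)$$

is a continuous function of $y$ and finitely many values of $u$. The difference of its means along an indistinguishable pair therefore tends to zero. Since $|H_\sigma|\le B$, dominated convergence in $\sigma$ gives the same for $H$. This proves (5).

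If $\eta>0$, choose $h\le\eta$ and take $e=e_\eta(A)$.

For the second assertion, take $a,b$ as in its statement. Let $Q_\delta$, $0<\delta<1$, be the continuous function that equals $j$ on $[j,j+1-\delta]$ and is linear on $[j+1-\delta,j+1]$, for each integer $j$. Since $\lfloor s\rfloor\le Q_\delta(s)\le s$, the function

$$u^{t,\delta}=a+h\min\big\{L,\ Q_\delta((u-a)/h+t)\big\}$$

belongs to $V$ and is within $h$ of $u$. At each point it equals $u^t$ for all small $\delta$. The run on $u^t$ visits finitely many points, so for each seed $A[u^{t,\delta}]=A[u^t]$ for all small $\delta$. By Fatou's lemma,

$$\mathbf E\|G(u)-A[u^t]\|\le e_0(A)+\sup_{v,v'\in V,\ \|v-v'\|\le h}\|G(v)-G(v')\|.$$

Apply (5) and let $h\to0$. $\square$

## 4 Approximation to Nonlinear Operators on Bounded Sets

We now state the two main theorems.

**Theorem 3** *Let $g\in(TW)$, let $V\subseteq C(K_1)$ be bounded, and let $G:V\to C(K_2)$ have bounded range. For every $\epsilon>0$ there are integers $M,N,m$, deterministic parameters $c_i^k,\xi_{ij}^k,\theta_i^k,\omega_k,\zeta_k$, and a Borel probability measure $\nu$ on $K_1^m$ with the following properties. For every $u\in V$,*

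$$|G(u)(y)-\mathcal N_x(u)(y)|<\tfrac12\Delta(G)+\epsilon\qquad\text{for all }y\in K_2,\tag{6}$$

*except for $x$ in a set of $\nu$-measure less than $\epsilon$. Moreover,*

$$\sup_{u\in V}\mathbf E_{x\sim\nu}\|G(u)-\mathcal N_x(u)\|\le\tfrac12\Delta(G)+\epsilon.\tag{7}$$

*If $g$ is continuous, then (2) holds. In that case, arbitrarily accurate approximation is possible if and only if $\Delta(G)=0$.*

When the error is not measurable in $x$, the mean in (7) is an upper integral.

**Theorem 4** *Let $g\in(TW)$, and let $V\subseteq C(K_1)$ be bounded.*

1. *If $V$ is weakly precompact, then $\Delta(G)=\Delta_0(G)$ for every bounded $G$. For every $\epsilon>0$ there is a network with fixed sensors for which (6) holds for all $u\in V$ simultaneously.*
2. *If $V$ is not weakly precompact, there is a bounded linear operator into $C[0,1]$ whose restriction $G$ to $V$ has $\Delta_0(G)=0<\Delta(G)$.*
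3. *If $V$ is convex and not weakly precompact, there is a functional $F(u)=\int u^2d\mu$ with $\Delta(F)=0$ which is not a uniform limit of networks with fixed sensors and continuous activation.*

**Remark 2.** If $V$ is compact, every pointwise convergent sequence in $V$ converges in norm to an element of $V$. A continuous $G$ then has $\Delta_0(G)=0$, and part 1 gives [1, Theorem 5]. Part 1 also covers noncompact sets. One example, by Helly's theorem, is the set of $u\in C[0,1]$ with norm and total variation at most 1.

**Remark 3.** Passing from sequential to uniform weak continuity in the absence of $\ell^1$ is an idea of Aron, Hervés and Valdivia [16]. Once that step is made for the pointwise topology, the case $\Delta_0(G)=0$ of part 1, for continuous $g$, can also be obtained by applying [5] in $\mathbf R^{K_1}$.

**Remark 4.** Fubini's theorem, applied to (8) below, gives a deterministic consequence of Theorem 3. For every distribution of inputs on $V$, some fixed sensors give mean error at most $\frac12\Delta(G)+\epsilon$. In contrast with [3], the size and all the weights are independent of the distribution.

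The proofs use three lemmas. The first two are elementary, and the third is quoted.

**Lemma 2** *Let $g\in(TW)$, and let $I\subseteq\mathbf R^m$ be compact. Every polynomial $p(z,y)$ is a uniform limit on $I\times K_2$ of expressions (1), with $z_j$ in place of $u(x_j)$.*

**Proof.** Write $p=\sum_sp_s(z)h_s(y)$. By [1, Theorem 3], every continuous function on a compact Euclidean set is a uniform limit of sums $\sum_ic_ig(\omega_i\cdot z+\theta_i)$. Apply this to each $p_s$ and $h_s$. As these are bounded, the products of their approximants converge uniformly. Expanding the products and inserting zero coefficients gives the form (1). $\square$

**Lemma 3** *Let $f:S\to\mathbf R$ and $\ell:S\to\mathbf R^r$ be bounded, and let $\delta>0$. Suppose that $|f(s)-f(s')|\le2e$ whenever $\|\ell(s)-\ell(s')\|<\delta$. For every $\epsilon>0$ there is a polynomial $p$ with $\sup_S|f-p\circ\ell|<e+\epsilon$.*

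**Proof.** Cover $\overline{\ell(S)}$ by finitely many open sets $O_i$ of diameter less than $\delta$, each meeting $\ell(S)$. On $\ell^{-1}(O_i)$ the function $f$ is within $e$ of a constant $c_i$. For a subordinate partition of unity $\{\varphi_i\}$ on $\overline{\ell(S)}$, we have $|f-\sum_ic_i\varphi_i\circ\ell|\le e$. Now approximate $\sum_ic_i\varphi_i$ by a polynomial. $\square$

**Lemma 4** *Let $K$ be a compact metric space.*

*(a) (Rosenthal [14]; Bourgain, Fremlin and Talagrand [15].) If $W\subseteq C(K)$ is bounded and weakly precompact, every function in the pointwise closure of $W$ is the pointwise limit of a sequence in $W$.*

*(b) (Rosenthal [13].) Suppose that a bounded sequence in $C(K)$ has no pointwise convergent subsequence. Then there are a subsequence $(u_i)$ and numbers $r<s$ such that, for any disjoint finite index sets $I,J$, some $x\in K$ satisfies $u_i(x)<r$ for $i\in I$ and $u_j(x)>s$ for $j\in J$.*

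**Proof of Theorem 3.** Assume $\epsilon<1$, and let $b=\sup_V\|u\|$. By Theorem 1, choose a Volterra polynomial $P$ within $\frac12\Delta(G)+\epsilon/4$ of $G$. Splitting its measures into positive and negative parts, write

$$P(u,y)=h_0(y)+\sum_{s=1}^r h_s(y)\,\ell_s(u),\qquad \ell_s(u)=\int u(x_1)\cdots u(x_{k_s})\,d\nu_s.$$

Here the $h_s$ are polynomials, the $\nu_s$ are probability measures, and $r,k_s\ge1$.

Draw $L$ independent tuples from each $\nu_s$. Use all their coordinates as sensors, so that $m=L\sum_sk_s$, and let $\nu$ be their joint law. Put $z=(u(x_1),\dots,u(x_m))$. Let $p_s(z)$ be the average, over the tuples drawn from $\nu_s$, of the product of the readings in a tuple.

The polynomial $p_s$ does not depend on the outcome of the draw. The random variable $p_s(z)$ has mean $\ell_s(u)$ and variance at most $b^{2k_s}/L$. Thus

$$R(u,x)=\sum_{s=1}^r\|h_s\|\,|p_s(z)-\ell_s(u)|$$

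is jointly continuous, and

$$\mathbf E_{x\sim\nu}R(u,x)\le L^{-1/2}\sum_{s=1}^r\|h_s\|\,b^{k_s}\qquad(u\in V).$$

Choose $L$ so that the right side is at most $\epsilon^2/4$. By Lemma 2, approximate $h_0(y)+\sum_sh_s(y)p_s(z)$ with error less than $\epsilon/4$ on $[-b,b]^m\times K_2$. For all $u$ and $x$, the resulting network satisfies

$$\|G(u)-\mathcal N_x(u)\|<\tfrac12\Delta(G)+\epsilon/2+R(u,x).\tag{8}$$

Integration gives (7). By Markov's inequality, $\nu\{x:R(u,x)\ge\epsilon/2\}\le\epsilon/2$, which gives (6).

If $g$ is continuous, any network with any sensor law is a sampling method $A$. Its output is uniformly continuous on bounded sets of readings, so $e_\eta(A)\to e_0(A)$ as $\eta\to0$. Theorem 2 gives $e_0(A)\ge\frac12\Delta(G)$, and (2) follows. $\square$

**Proof of Theorem 4.**

*Part 1.* Fix $e>\frac12\Delta_0(G)$. We claim that there are $x_1,\dots,x_m$ and $\delta>0$ such that

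$$\max_j|u(x_j)-u'(x_j)|<\delta,\quad\|y-y'\|<\delta\quad\Longrightarrow\quad|G(u)(y)-G(u')(y')|\le2e.\tag{9}$$

Regard $(u-u',y-y')$ as a continuous function on the disjoint union of $K_1$ and $d$ isolated points. Let $W$ consist of the differences arising from pairs with $|G(u)(y)-G(u')(y')|>2e$. This set is bounded and weakly precompact.

If the claim fails, 0 lies in the pointwise closure of $W$. Lemma 4(a) then supplies such pairs with $u_n-u_n'\to0$ pointwise and $y_n-y_n'\to0$. Pass to a subsequence along which $u_n$ converges pointwise and $y_n$ converges. Interlacing $(u_n,y_n)$ with $(u_n',y_n')$ gives $\Delta_0(G)\ge2e$, a contradiction.

By (9) and Lemma 3, polynomials in $y$ and finitely many fixed values of $u$ approximate $G$ within any error greater than $\frac12\Delta_0(G)$. They are Volterra polynomials, so Theorem 1 gives $\Delta(G)\le\Delta_0(G)$. Lemma 2 converts them into networks with fixed sensors.

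*Part 2.* Take $u_i\in V$ and $r<s$ from Lemma 4(b), and put $\rho=(s-r)/2$. Choose one point for each of the $2^n$ ways of splitting $\{1,\dots,n\}$ into $I$ and $J$, and let $\mu_n$ be the uniform measure on these points. Then $\int|u_i-u_j|\,d\mu_n\ge\rho$ for $i<j\le n$. A weak* cluster point $\mu$ is a probability measure with

$$\int|u_i-u_j|\,d\mu\ge\rho\qquad(i\ne j).\tag{10}$$

By the Banach-Mazur theorem, the separable space $L^1(\mu)$ embeds linearly and isometrically in $C[0,1]$. Let $G$ be the natural map into $L^1(\mu)$, followed by this embedding. Dominated convergence gives $\Delta_0(G)=0$.

By (10) and the Arzelà-Ascoli theorem, $G(V)$ is not equicontinuous. There are thus $v_n\in V$ and $y_n-y_n'\to0$ with $|G(v_n)(y_n)-G(v_n)(y_n')|$ bounded away from zero. The sequences $(v_n,y_n)$ and $(v_n,y_n')$ are indistinguishable, so $\Delta(G)>0$.

*Part 3.* Use the same $\mu$. The functional $F$ is a Volterra polynomial, so $\Delta(F)=0$. Given fixed sensors, there are $i\ne j$ for which the readings of $u_i$ and $u_j$ are arbitrarily close. A network with continuous activation then takes arbitrarily close values at $u_i$, $u_j$ and their midpoint. On the other hand, (10) gives

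$$\frac{F(u_i)+F(u_j)}2-F\Big(\frac{u_i+u_j}2\Big)=\frac14\int(u_i-u_j)^2d\mu\ge\frac{\rho^2}4 .$$

The error of the network is therefore at least $\rho^2/8$. $\square$

## 5 Application to Dynamical Systems

We examine three systems whose inputs are restricted in amplitude only.

**Theorem 5** *Let $f:[0,1]\times\mathbf R^p\times[-1,1]\to\mathbf R^p$ be continuous and uniformly Lipschitz in its second variable. Let $V$ be the unit ball of $C[0,1]$, and let $G(u)$ be a component of the solution of*

$$\dot v(t)=f(t,v(t),u(t)),\qquad v(0)=v_0 .$$

*Then $\Delta(G)=0$. In contrast, every rule based on finitely many fixed sensors has worst-case error at least $\frac12\operatorname{diam}G(V)$.*

For the second system, let $V$ be the unit ball of $C(\mathbf T)$, where $\mathbf T=\mathbf R/2\pi\mathbf Z$. For a bounded real sequence $w=(w_k)_{k\ge0}$, put

$$F_w(u)=\sum_{k\in\mathbf Z}w_{|k|}\,|\hat u(k)|^2 .$$

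When $w\ge0$, this is the mean output power of a linear time-invariant filter with squared gain $w$. Let $\mathcal B$ be the space of sequences $\big(\int\cos kt\,d\mu(t)\big)_{k\ge0}$, where $\mu$ is a finite signed measure on $\mathbf T$.

**Theorem 6** *$\Delta(F_w)=0$ if and only if $w$ is a uniform limit of elements of $\mathcal B$.*

The third system is diffusion in the square $Q=[0,1]^2$, with the conductivity as input. Let $0<a<b$ and $V=\{u\in C(Q):a\le u\le b\}$. The steady-state conductance is

$$F(u)=\inf_v\int_Qu\,|\nabla v|^2,$$

where $v$ ranges over the Lipschitz functions equal to 0 on the left side of $Q$ and to 1 on the right side.

**Theorem 7** *The conductance has $\Delta(F)=(\sqrt b-\sqrt a)^2$. Thus networks with random sensors come arbitrarily close to the worst-case mean error $(\sqrt b-\sqrt a)^2/2$. No sampling method has a smaller error, even with adaptive sensors and exact readings.*

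**Remark 5.** The mechanism behind Theorem 5 is classical: it underlies relaxed controls [17] and randomized Euler schemes [18]. The use of Lemma 1 in Theorem 6 is essentially Ramirez's criterion for uniform limits of Fourier-Stieltjes transforms [19]. Theorem 7 uses the Wiener bounds and their attainment by laminates [20], together with an inequality of Shisha and Mond [21]. The additional point is that slightly tilted laminates of different orientations are indistinguishable.

**Remark 6.** The indicator of $\{3^j\}$ satisfies the condition of Theorem 6. Indeed, for $0<\tau\le1/2$ it is within $\tau$ of the coefficients of $\tau^{-1}\big(\prod_j(1+2\tau\cos3^jt)-1\big)$, where the product is a Riesz product.

The indicator of $\bigcup_j[4^j,2\cdot4^j)$ does not satisfy it, because the averages of an element of $\mathcal B$ over long intervals tend uniformly to $\mu(\{0\})$. Yet every $F_w$ has $\Delta_0(F_w)=0$, by dominated convergence. Random inputs are therefore needed in Definition 2.

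**Remark 7.** For $w_k=(-1)^k$, which lies in $\mathcal B$, the inputs $\cos2nt$ and $\cos(2n+1)t$ give $F_w=\pm1/2$. Their graph measures have the same limit. Theorem 3 thus covers operators that are not uniformly continuous functions of the graph measure used in [8], [9].

**Proof of Theorem 5.** Let $L$ be the Lipschitz constant of $f$. By Gronwall's inequality, the solutions are uniformly bounded and have a common Lipschitz constant $C$. The solutions $v,\tilde v$ for inputs $u,\tilde u$ satisfy

$$\|v-\tilde v\|\le e^L\max_{0\le y\le1}\Big\|\int_0^y\big[f(t,v(t),u(t))-f(t,v(t),\tilde u(t))\big]dt\Big\|.\tag{11}$$

Consider the functions $(t,z)\mapsto\mathbf 1_{[0,y]}(t)f_i(t,v(t),z)$, for all $y$, all components $i$ and all solutions $v$. They form a totally bounded set for the norm $\int_0^1\max_{|z|\le1}|\cdot|\,dt$, and each is a limit of polynomials in this norm. Given $\delta>0$, choose polynomials $\varphi_1,\dots,\varphi_r$ such that each of these functions is within $\delta$ of some $\varphi_s$.

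The functionals $\ell_s(u)=\int_0^1\varphi_s(t,u(t))\,dt$ are Volterra polynomials, with measures carried by diagonals. If $|\ell_s(u)-\ell_s(\tilde u)|<\delta$ for all $s$ and $|y-\tilde y|<\delta$, then (11) gives

$$|G(u)(y)-G(\tilde u)(\tilde y)|\le(3e^L+C)\delta .$$

By Lemma 3, $G$ is a uniform limit of Volterra polynomials. Theorem 1 gives $\Delta(G)=0$.

Now fix finitely many sensors. Multiply any two inputs by a continuous cutoff which vanishes at the sensors and equals 1 outside a set of small measure. Their readings then coincide, while by (11) their outputs change arbitrarily little. This proves the second assertion. $\square$

In the remaining proofs, the random inputs take infinitely many values. This is harmless for a bounded continuous functional $F$. Since $V$ is separable, a Borel random input $U_n$ can be replaced by a finitely valued $\tilde U_n\in V$ with $\mathbf E\|U_n-\tilde U_n\|+\mathbf E|F(U_n)-F(\tilde U_n)|<1/n$.

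**Proof of Theorem 6.** If $w\in\mathcal B$ comes from $\mu$, then

$$F_w(u)=\frac1{2\pi}\iint u(s)u(s+t)\,ds\,d\mu(t)$$

is a Volterra polynomial. Parseval's identity gives $|F_w-F_{w'}|\le\|w-w'\|$ on $V$. Sufficiency now follows from Theorem 1.

Conversely, suppose that $D=\operatorname{dist}(w,\mathcal B)>0$. Apply Lemma 1 to $S=\{0,1,\dots\}$, $f(k)=w_k$ and $\Phi(k)=\cos(k\,\cdot)\in C(\mathbf T)$, with evaluation at 0 as $z_0^*$. We obtain finitely supported probabilities $\pi_n,\pi_n'$ such that

$$\Big\|\sum_k(\pi_n-\pi_n')(k)\cos(k\,\cdot)\Big\|<\frac1n,\qquad\sum_k(\pi_n-\pi_n')(k)\,w_k>2D-\frac1n.\tag{12}$$

With independent standard Gaussian variables $\gamma_k,\tilde\gamma_k$, define

$$X_n(t)=\sum_k\sqrt{\pi_n(k)}\,(\gamma_k\cos kt+\tilde\gamma_k\sin kt).$$

This process has variance 1 and covariance $\sum_k\pi_n(k)\cos k(t-s)$, and $\mathbf EF_w(X_n)=\sum_k\pi_n(k)w_k$. Define $X_n'$ from $\pi_n'$ in the same way. For fixed $T>0$, let $U_n,U_n'$ be the truncations of $X_n/T$ and $X_n'/T$ to $[-1,1]$.

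The mean of a bounded continuous function of a centered Gaussian vector is uniformly continuous on the compact set of correlation matrices. By (12), $U_n$ and $U_n'$ are therefore indistinguishable.

In the normalized $L^2$ norm,

$$|F_w(z)-F_w(z')|\le\|w\|\,\|z-z'\|_2\,(\|z\|_2+\|z'\|_2).$$

Put $\kappa(T)^2=\mathbf E(|\gamma_0|-T)_+^2$. The Cauchy-Schwarz inequality gives $\mathbf E|F_w(X_n)-T^2F_w(U_n)|\le2\|w\|\kappa(T)$, and likewise for $X_n'$. By (12),

$$T^2\Delta(F_w)\ge2D-4\|w\|\kappa(T),$$

which is positive for large $T$. $\square$

**Proof of Theorem 7.** Put $A(u)=\int_Qu$ and $H(u)=(\int_Qu^{-1})^{-1}$. Testing with the first coordinate gives $F\le A$. Every admissible $v$ has $\int_Q\partial_1v=1$, so the Cauchy-Schwarz inequality gives $F\ge H$. Since $F$ is monotone and positively homogeneous, we also have

$$|F(u)-F(u')|\le(b/a)\|u-u'\|.\tag{13}$$

*Upper bound.* Integrating $u+ab/u\le a+b$ yields

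$$A-H\le a+b-(H+ab/H)\le(\sqrt b-\sqrt a)^2.\tag{14}$$

By the Weierstrass theorem, $(A+H)/2$ is a uniform limit of Volterra polynomials. It is within $(\sqrt b-\sqrt a)^2/2$ of $F$, so Theorem 1 gives $\Delta(F)\le(\sqrt b-\sqrt a)^2$.

*Lower bound.* Let $\beta:\mathbf R\to[a,b]$ be continuous and 1-periodic, with arithmetic mean $A_\beta$ and harmonic mean $H_\beta$. Fix $0<\delta<1/4$. Let $\gamma$ and $\phi$ be independent and uniform on $[0,\delta]$ and $[0,1]$. Put $\mathbf e=(\cos\gamma,\sin\gamma)$ and $\mathbf e'=(\sin\gamma,\cos\gamma)$, and define

$$U_n(x)=\beta(n\,\mathbf e\cdot x+\phi),\qquad U_n'(x)=\beta(n\,\mathbf e'\cdot x+\phi).$$

Fix points $x_1,\dots,x_k\in Q$. At $q\in\mathbf Z^k$, the law of $(n\,\mathbf e\cdot x_j+\phi)_j$ modulo 1 has the Fourier coefficient

$$\mathbf 1_{\{\sum_jq_j=0\}}\ \mathbf E\exp(2\pi i\,n\,\mathbf e\cdot z),\qquad z=\sum_jq_jx_j .$$

The expectation equals 1 if $z=0$. Otherwise $\mathbf e\cdot z$ has a density, and the expectation tends to 0 by the Riemann-Lebesgue lemma. The limits are the same for $\mathbf e'$. The two laws on the torus thus have the same weak limit, so $U_n$ and $U_n'$ are indistinguishable.

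We have $\mathbf e\cdot x\le\delta$ on the left side of $Q$, and $\mathbf e\cdot x\ge1-\delta$ on the right side. Test $F(U_n)$ with $v(x)=\psi(\mathbf e\cdot x)$, where $\psi=0$ below $\delta$, $\psi=1$ above $1-\delta$, and $\psi'(s)$ is proportional to $1/\beta(ns+\phi)$ in between. Each line $\mathbf e\cdot x=s$ meets $Q$ in a segment of length at most $1/\cos\delta$. Hence

$$F(U_n)\le\frac1{\cos\delta}\Big(\int_\delta^{1-\delta}\frac{ds}{\beta(ns+\phi)}\Big)^{-1}\longrightarrow\frac{H_\beta}{(1-2\delta)\cos\delta}.$$

For $\delta\le s\le1-\delta$, the line $\mathbf e'\cdot x=s$ crosses $Q$ from left to right, in a segment of length $1/\cos\gamma$. On this segment $U_n'$ is constant, and every admissible $v$ rises by 1. Applying the Cauchy-Schwarz inequality on almost every such segment gives

$$F(U_n')\ge\cos\delta\int_\delta^{1-\delta}\beta(ns+\phi)\,ds\longrightarrow(1-2\delta)A_\beta\cos\delta.$$

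Both limits are uniform in $\phi$. Taking expectations and then letting $\delta\to0$, we obtain $\Delta(F)\ge A_\beta-H_\beta$.

Equality holds in (14) for a step function with values $a,b$ and harmonic mean $\sqrt{ab}$. Letting $\beta$ tend to such a function in $L^1$ proves the lower bound. The last two assertions follow from Theorem 3 and, in view of (13), from Theorem 2. $\square$

## 6 Conclusion

With random sensors and a continuous Tauber-Wiener activation, the infimal error of the Chen-Chen network is $\Delta(G)/2$ on every bounded set of inputs. No assumption on $G$ is needed beyond boundedness. Deeper networks and adaptive sensors cannot lower this value, provided they tolerate some noise. Fixed sensors reach it on every weakly precompact set, which recovers the original theorem, and no larger class of convex sets has this property.

## References

[1] T. Chen and H. (R.) Chen, "Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems," *IEEE Trans. Neural Networks*, Vol. 6, pp. 911-917 (1995).

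[2] L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis, "Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators," *Nature Machine Intelligence*, Vol. 3, pp. 218-229 (2021).

[3] S. Lanthaler, S. Mishra and G. E. Karniadakis, "Error estimates for DeepONets: a deep learning framework in infinite dimensions," *Trans. Math. Appl.*, Vol. 6 (2022).

[4] C. Cuchiero, P. Schmocker and J. Teichmann, "Global universal approximation of functional input maps on weighted spaces," arXiv:2306.03303.

[5] V. E. Ismailov, "Topological DeepONets and a generalization of the Chen-Chen operator approximation theorem," arXiv:2603.11972.

[6] R. Liu and J. Shen, "Uniform approximation for operator learning on compact sets," arXiv:2610.11709.

[7] M. Prasthofer, T. De Ryck and S. Mishra, "Variable-input deep operator networks," arXiv:2205.11404.

[8] T. Furuya, D. Mis, I. Dokmanić, M. V. de Hoop and M. Lassas, "Function graph transformers universally approximate operators between function spaces," arXiv:2605.17968.

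[9] S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas and M. V. de Hoop, "All roads lead to Markov kernel networks: a representation theorem for discretization-stable learning," arXiv:2611.10051.

[10] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, Vol. 113, pp. 221-253 (1999).

[11] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *Proc. CRYPTO* (2016).

[12] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, Vol. 4, pp. 301-313 (1994).

[13] H. P. Rosenthal, "A characterization of Banach spaces containing $\ell^1$," *Proc. Nat. Acad. Sci. USA*, Vol. 71, pp. 2411-2413 (1974).

[14] H. P. Rosenthal, "Point-wise compact subsets of the first Baire class," *Amer. J. Math.*, Vol. 99, pp. 362-378 (1977).

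[15] J. Bourgain, D. H. Fremlin and M. Talagrand, "Pointwise compact sets of Baire-measurable functions," *Amer. J. Math.*, Vol. 100, pp. 845-886 (1978).

[16] R. M. Aron, C. Hervés and M. Valdivia, "Weakly continuous mappings on Banach spaces," *J. Funct. Anal.*, Vol. 52, pp. 189-204 (1983).

[17] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press (1972).

[18] R. Kruse and Y. Wu, "Error analysis of randomized Runge-Kutta methods for differential equations with time-irregular coefficients," arXiv:1701.03444.

[19] D. E. Ramirez, "Uniform approximation by Fourier-Stieltjes transforms," *Proc. Cambridge Philos. Soc.*, Vol. 64 (1968).

[20] G. W. Milton, *The Theory of Composites*, Cambridge University Press (2002).

[21] O. Shisha and B. Mond, "Bounds on differences of means," in *Inequalities*, Academic Press (1967).
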